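\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\adj}{adj}

\title{\bf Deterministic interior bodies and the volume of\\ random polytopes with arbitrary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K_N$ be the convex hull of $N$ independent points with an arbitrary Borel distribution on $\R^n$. For every $M>n$ and $\delta\in(0,1]$ we construct a deterministic compact convex set $L$ with two properties. First, $K_N\supseteq L$ with high probability once $N\gr C(M/\delta)\ln(2M/\delta)$. Second, with probability at least $1-2e^{-\delta n/3}$, one can discard at most $\delta n$ out of $M$ sample points so that adding the others to $L$ multiplies its volume radius by at most $1+\delta$. No symmetry, density or moment assumption is made. For fixed $\delta$, large $n$ and $Cn\ls M\ls n^{O(1)}$, neither the logarithm nor the discarding can be omitted. We also consider the least volume radius obtainable by discarding $n$ out of $N\gr Cn$ points. With probability exponentially close to $1$ in $n$, it lies, up to a factor $2$, between two values of a deterministic function at arguments of order $n/N$. The main tool for the inclusion is a first moment version of the $\eps$-net theorem for half-spaces.
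\end{abstract}

\section{Introduction}

Throughout, $X_1,X_2,\ldots$ are independent random vectors in $\R^n$ with a common distribution $\mu$, and $K_N=\conv\{X_1,\ldots,X_N\}$. A long line of work describes $K_N$, or its symmetric counterpart $\conv\{\pm X_1,\ldots,\pm X_N\}$, through a deterministic body that it contains with high probability. In the Gaussian case Gluskin \cite{Gl} found a Euclidean ball with radius of order $\sqrt{\ln(N/n)}$. For independent subgaussian coordinates the ball has to be intersected with a cube \cite{GH,LPRT}. In the log-concave setting Dafnis, Giannopoulos and Tsolomitis \cite{DGT} used the $L_p$-centroid body with $p\approx\ln(N/n)$, and heavy tails were treated by Gu\'edon, Krahmer, K\"ummerle, Mendelson and Rauhut \cite{GKKMR}.

The most general results involve the half-space depth $\varphi_\mu(x)$, the infimum of the measures of the closed half-spaces containing $x$, and its level sets
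$$T_p(\mu)=\{x\in\R^n:\varphi_\mu(x)\gr e^{-p}\}.$$
Hayakawa, Lyons and Oberhauser \cite{HLO} obtained an inclusion for all symmetric measures. The symmetry assumption was removed in \cite{PT} by means of the $\eps$-net theorem \cite{HW}.

\begin{theorem}[Pafis--Tziotziou]\label{th:PT}
Let $\beta\in(0,1)$ and $N\gr c(\beta)n$. For every Borel probability measure $\mu$ on $\R^n$, the inclusion $K_N\supseteq T_{\beta\ln(N/n)}(\mu)$ fails with probability at most $\exp(-\frac12N^{1-\beta}n^\beta)$.
\end{theorem}

An interior body describes the shape of $K_N$ only if it is not much smaller than $K_N$. For log-concave measures this is known in the sense of volume; see \cite{DGT} and \cite[Theorem~1.7]{PT}. For general measures it fails. The set in Theorem~\ref{th:PT} may be empty for all $N\ls n^2$, and for larger $N$ its volume may still be an arbitrarily small fraction of that of $K_N$ (Proposition~\ref{prop:sharp}). Two-sided comparisons with depth regions for general measures appear in \cite{BFGHR,Pa}, but they concern the measure $\mu(K_N)$ and the number of vertices. This leaves the question whether every random polytope has \emph{some} deterministic interior body that accounts for its volume.

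\smallskip

\textbf{Our contribution.} The answer is positive, provided that one allows a logarithmic factor in the number of points and discards a few outliers.

\begin{theorem}\label{th:shape}
Let $\mu$ be a Borel probability measure on $\R^n$, let $M>n$ and $\delta\in(0,1]$. There is a non-empty compact convex set $L$, depending only on $\mu$, $M$ and $\delta$, with the following properties.
\begin{enumerate}
\item[{\rm (i)}] If $N\gr C\frac M\delta\ln\frac{2M}\delta$, then $K_N\supseteq L$ with probability at least $1-e^{-c\delta N/M}$.
\item[{\rm (ii)}] With probability at least $1-2e^{-\delta n/3}$, one can discard at most $\delta n$ of the points $X_1,\ldots,X_M$ so that the convex hull $K_M'$ of the others satisfies
$$\vol_n\big(\conv(L\cup K_M')\big)^{1/n}\ls(1+\delta)\vol_n(L)^{1/n}.$$
\end{enumerate}
Here $c,C>0$ are absolute constants.
\end{theorem}

Both provisos are needed. Proposition~\ref{prop:sharp} shows that, for fixed $\delta$, large $n$ and $M\gr Cn$, one needs $N\gr cM\ln n$ in (i), and $N\gr cMn$ if no point may be discarded. Thus the logarithm has the correct order when $M$ is polynomial in $n$. We do not know whether $\ln M$ can be replaced by $\ln n$ for larger $M$.

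The body $L$ is built from barycenters. Let $\eps\in(0,1)$ and $z\in\R^n$, and let $A$ be a Borel set with $\mu(A)\gr1-\eps$ and $\int_A|x|\,d\mu<\infty$. We call
\begin{equation}\label{eq:L}
L_\eps(z,A)=\mathrm{cl}\left\{\frac{\eps z+\int_Axf(x)\,d\mu(x)}{\eps+\int_Af\,d\mu}\;:\;f:A\to[0,1]\text{ Borel}\right\}
\end{equation}
an \emph{$\eps$-barycentric body} of $\mu$. Theorem~\ref{th:shape} follows from the next statement, in which $V_j$ is the $j$-th intrinsic volume.

\begin{theorem}\label{th:main}
Let $\mu$ be a Borel probability measure on $\R^n$ and let $\eps\in(0,1)$. There are a point $z$ and a possibly degenerate ellipsoid $A$ with $\mu(A)\gr1-\eps$ such that $L=L_\eps(z,A)$ has the following properties.
\begin{enumerate}
\item[{\rm (i)}] For every $N>n$ we have $\P(K_N\supseteq L)\gr1-N\exp\big(-\frac{\eps N}{6400\,n}\big)$.
\item[{\rm (ii)}] For every $M\gr1$ and $1\ls j\ls n$,
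$$\E\,V_j\big(\conv(L\cup\{X_i:i\ls M,\ X_i\in A\})\big)\ls(1+\eps)^MV_j(L).$$
\item[{\rm (iii)}] $L\subseteq T_{\ln(4(n+1)/\eps)}(\mu)$, and $L\supseteq z+(1-\eps e^p)(T_p(\mu)-z)$ whenever $\eps e^p<1$.
\end{enumerate}
\end{theorem}

So $L$ contains a slightly contracted copy of every depth region at a level much larger than $\eps$, although it can be far bigger than these regions. Part (iii) also yields an outer counterpart of Theorem~\ref{th:PT}, in which no point is discarded.

\begin{corollary}\label{cor:outer}
Let $\mu$ be a Borel probability measure on $\R^n$, $M\gr1$, $\delta\in(0,1)$ and $p=\ln(4(n+1)M/\delta^2)$. With probability at least $1-3\delta$ we have $\vol_n(K_M\setminus T_p(\mu))\ls\delta\vol_n(T_p(\mu))$.
\end{corollary}

If we ask only for the volume, and not for an inclusion, the logarithm disappears. Define
$$v_\mu(\eps)=\inf_{z,A}\vol_n(L_\eps(z,A))^{1/n},\qquad
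\mathcal V_N=\min_{\substack{I\subseteq\{1,\ldots,N\}\\|I|\gr N-n}}\vol_n\big(\conv\{X_i:i\in I\}\big)^{1/n},$$
where the infimum runs over all $\eps$-barycentric bodies of $\mu$.

\begin{theorem}\label{th:trimmed}
Let $\mu$ be a Borel probability measure on $\R^n$, $\delta\in(0,1]$ and $N>200n/\delta$. Then
$$\frac1{1+\delta}\,v_\mu\Big(\frac{200n}{\delta N}\Big)\ls\mathcal V_N\ls(1+\delta)\,v_\mu\Big(\frac{\delta n}{4N}\Big),$$
where the first inequality fails with probability at most $e^{-n}$ and the second with probability at most $2e^{-\delta n/3}$.
\end{theorem}

We give two applications to the classes of measures studied in \cite{PT}; see Section~\ref{sec:2} for the definitions. For regular measures, \cite[Theorem~1.6]{PT} bounds $K_N$ from inside when $N$ exceeds a power of $n$. We determine its volume radius, up to a constant depending on the regularity, from $N$ proportional to $n$ onwards. For bounded densities, we obtain a large interior body without assuming regularity.

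\begin{theorem}\label{th:appl}
{\rm (i)} Let $\mu$ be centered and $\alpha$-regular, where $\alpha\gr1$. Let $N\gr C(\alpha)n$ and $p=\ln(N/n)$. With probability at least $1-2e^{-n}$,
$$c(\alpha)\vol_n(Z_p^+(\mu))^{1/n}\ls\vol_n(K_N)^{1/n}\ls e^3\vol_n(Z_p^+(\mu))^{1/n}.$$
{\rm (ii)} There are absolute constants $c,\eps_0>0$ such that, if $\mu$ has a bounded density $f_\mu$ and $e^{-n/2}\ls\eps\ls\eps_0$, then
$$v_\mu(\eps)\gr c\,\|f_\mu\|_\infty^{-1/n}\sqrt{\ln(1/\eps)/n}.$$
In particular, this bounds $\vol_n(\cdot)^{1/n}$ from below for the body $L$ of Theorem~$\ref{th:main}$ and for $T_{\ln(4(n+1)/\eps)}(\mu)$.
\end{theorem}

The main work is in Theorem~\ref{th:main}(i). The $\eps$-net theorem bounds the mass beyond every supporting hyperplane of $K_N$ by a quantity of order $n\ln N/N$. We show that, inside a suitable ellipsoid, the same bound holds for the \emph{first moment} of this mass, measured in units of the distance from the hyperplane to $z$.

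Several ingredients come from elsewhere. The sets \eqref{eq:L} are close relatives of zonoid regions \cite{KM}, of metronoids \cite{HS} and of the bodies generated by expectiles \cite{MT}. The ellipsoid comes from a truncated form of the radial isotropic position \cite{Ba,Fo}, that is, from an M-estimator of scatter in the sense of \cite{Ma}. Ellipsoids are used to remove outliers in \cite{DV}. Radial isotropic position is used to compute deep points of finite sets in \cite{Ch} and, after the same lifting as ours, in \cite{FD}. The first moment estimate is related to sampling in subspaces of $L_1$ \cite{Ta,CP} and to coresets for classification losses \cite{MO}. Its proof combines the PAC-Bayesian argument for margin bounds \cite{LS,Mc} with volume sampling \cite{DWH}. The lower bound in Theorem~\ref{th:trimmed} uses illumination bodies \cite{We} and backwards analysis \cite{Se}. Our reference for convex geometry is \cite{Sc}.

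\section{Notation and background information}\label{sec:2}

We write $|\cdot|$ for the Euclidean norm, $B_2^n$ and $S^{n-1}$ for its unit ball and sphere, $P_F$ for the orthogonal projection onto a subspace $F$, and $a_+=\max\{a,0\}$. Positive absolute constants are denoted by $c$ and $C$.

Let $K\subset\R^n$ be non-empty, compact and convex, with support function $h_K$ and surface area measure $S_K$. For all $x,z\in\R^n$,
\begin{align}
\vol_n(K)&=\frac1n\int_{S^{n-1}}\big(h_K(u)-\ip zu\big)\,dS_K(u),\label{eq:vol}\\
\vol_n(\conv(K\cup\{x\}))&=\vol_n(K)+\frac1n\int_{S^{n-1}}\big(\ip xu-h_K(u)\big)_+\,dS_K(u).\label{eq:add}
\end{align}
For a full-dimensional polytope, \eqref{eq:add} sums the pyramids over the facets visible from $x$. The general case follows from the weak continuity of $S_K$. For every non-empty compact convex set $L$, Minkowski's inequality states that
\begin{equation}\label{eq:mink}
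\frac1n\int_{S^{n-1}}h_L\,dS_K\gr\vol_n(K)^{\frac{n-1}n}\vol_n(L)^{\frac1n}.
\end{equation}
By Kubota's formula, $V_j(K)$ is a constant multiple of the average of $\vol_j(P_FK)$ over the $j$-dimensional subspaces $F$.

For $p\gr1$, the one-sided centroid body $Z_p^+(\mu)$ has support function $u\mapsto(\int\ip xu_+^p\,d\mu(x))^{1/p}$. As in \cite{PT}, we call $\mu$ \emph{$\alpha$-regular} if $Z_1^+(\mu)$ is bounded and $Z_{2p}^+(\mu)\subseteq2\alpha Z_p^+(\mu)$ for all $p\gr1$. We call it centered if its barycenter is the origin.

The relative entropy of two probability measures is $D(Q\|P)=\int\ln\frac{dQ}{dP}\,dQ$. We use its chain rule and the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\int g\,dQ\ls D(Q\|P)+\ln\int e^g\,dP,
\end{equation}
valid for bounded measurable $g$. For Gaussian measures on the line,
\begin{equation}\label{eq:gauss}
D\big(\mathcal N(s,\sigma^2)\,\|\,\mathcal N(0,\tau^2)\big)=\ln\frac\tau\sigma+\frac{\sigma^2+s^2}{2\tau^2}-\frac12 .
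\end{equation}

\section{Barycentric bodies}

In this section $L=L_\eps(z,A)$ is any $\eps$-barycentric body of $\mu$. It is compact and contains $z$. It is convex, being the closure of the image of a convex set under a linear-fractional map with positive denominator.

\begin{lemma}\label{lem:basic}
Let $\ell$ be an affine function on $\R^n$.
\begin{enumerate}
\item[{\rm (a)}] $\ell\ls0$ on $L$ if and only if $\eps\ell(z)+\int_A\ell_+\,d\mu\ls0$.
\item[{\rm (b)}] If $\ell(z)\ls0$, then $\max_L\ell\ls\frac1\eps\int_A\ell_+\,d\mu$.
\item[{\rm (c)}] If $\eps e^p<1$, then $z+(1-\eps e^p)(T_p(\mu)-z)\subseteq L$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the point of \eqref{eq:L} that corresponds to $f$, the value of $\ell$ is
$$\frac{\eps\ell(z)+\int_A\ell f\,d\mu}{\eps+\int_Af\,d\mu}.$$
The numerator is largest for $f=\mathbf 1_{\{\ell>0\}}$, and the denominator is at least $\eps$. This proves (a) and (b).

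For (c), let $x\in T_p(\mu)$ and let $\ell\ls0$ on $L$. The set $A\cap\{\ell\gr\ell(x)\}$ has measure at least $e^{-p}-\eps$, so (a) gives $\eps\ell(z)+(e^{-p}-\eps)\ell(x)\ls0$. Thus $\ell\ls0$ at the point $\eps e^pz+(1-\eps e^p)x$. By separation, this point lies in $L$.
\end{proof}

Put $L_M=\conv(L\cup\{X_i:i\ls M,\ X_i\in A\})$, so that $L_0=L$.

\begin{proposition}\label{prop:growth}
For all $M\gr0$ and $1\ls j\ls n$ we have $\E V_j(L_M)\ls(1+\eps)^MV_j(L)$.
\end{proposition}

\begin{proof}
Fix a $j$-dimensional subspace $F$, condition on $X_1,\ldots,X_M$, and let $K=P_FL_M$. For a unit vector $u\in F$, the function $\ip\cdot u-h_K(u)$ is non-positive on $L$. By Lemma~\ref{lem:basic}(a),
$$\int_A\big(\ip{P_Fx}u-h_K(u)\big)_+\,d\mu(x)\ls\eps\big(h_K(u)-\ip{P_Fz}u\big).$$
We integrate against $\frac1jS_K$ and apply \eqref{eq:vol} and \eqref{eq:add} in $F$. This gives
$$\E\big[\vol_j(P_FL_{M+1})\mid X_1,\ldots,X_M\big]\ls(1+\eps)\vol_j(P_FL_M).$$
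It remains to iterate and to average over $F$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\delta\in(0,1]$ and $\eps M\ls\delta n/4$. With probability at least $1-2e^{-\delta n/3}$, at most $\delta n$ of the points $X_1,\ldots,X_M$ lie outside $A$, and $\vol_n(L_M)^{1/n}\ls(1+\delta)\vol_n(L)^{1/n}$.
\end{lemma}

\begin{proof}
The number of points outside $A$ is binomial with mean at most $\delta n/4$. By Chernoff's bound it exceeds $\delta n$ with probability at most $(e/4)^{\delta n}\ls e^{-\delta n/3}$.

If $\vol_n(L)=0$, then $\vol_n(L_M)=0$ almost surely by Proposition~\ref{prop:growth}. Otherwise, the same proposition and Markov's inequality show that the volume bound fails with probability at most $e^{\delta n/4}(1+\delta)^{-n}$. This is at most $e^{-\delta n/3}$, because $\ln(1+\delta)\gr\delta\ln2$.
\end{proof}

\section{A first moment version of the $\eps$-net theorem}

Let $\nu$ be a probability measure on $S^{k-1}$ with $\int\theta\otimes\theta\,d\nu(\theta)=\frac1kI$, and put
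$$\|u\|_\nu=\int|\ip u\theta|\,d\nu(\theta).$$
Since $|u|^2/k=\int\ip u\theta^2\,d\nu\ls|u|\,\|u\|_\nu$, we have
\begin{equation}\label{eq:norm}
|u|\ls k\|u\|_\nu .
\end{equation}

\begin{theorem}\label{th:net}
Let $W,W_1,\ldots,W_N$ be independent, identically distributed random vectors in $B_2^k$, where $N\gr\max\{k,3\}$, and let $\rho>0$. With probability at least $1-e^{-\rho}$, every $u\in\R^k$ with $\max_i\ip u{W_i}\ls0$ satisfies
$$\E_W\ip uW_+\ls800\,\frac{k(\ln N+\rho)}N\,\|u\|_\nu .$$
\end{theorem}

The usual $\eps$-net theorem, combined with \eqref{eq:norm}, would lose a factor $k$. To avoid this loss we estimate $\P(\ip uW\gr t)$ separately for each dyadic level $t$, paying only for a description of $u$ with precision $t$. The description uses $2k$ random coordinates, supplied by the following known property of volume sampling (see \cite{DWH}).

\begin{lemma}\label{lem:frame}
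There is a distribution $\pi$ of sequences $b=(b_1,\ldots,b_{2k})$ of unit vectors with the following properties. Each $b_j$ has law $\nu$, the operator $G_b=\sum_jb_j\otimes b_j$ is almost surely invertible, and $\E_\pi\ip{G_b^{-1}y}y\ls|y|^2$ for all $y\in\R^k$.
\end{lemma}

\begin{proof}
Let $y_1,\ldots,y_m$ be independent and identically distributed in an $r$-dimensional Euclidean space, with $\E\,y_1\otimes y_1=\frac1kI$ and $m\gr r$. Expanding the determinant gives $\E\det(y_1,\ldots,y_r)^2=r!\,k^{-r}$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
\E\det\sum_{j=1}^my_j\otimes y_j=\frac{m!}{(m-r)!}\,k^{-r}.
\end{equation}
Let $\pi$ have density proportional to $\det G_b$ with respect to $\nu^{\otimes2k}$. For a unit vector $y$, the number $\ip{\adj(G_b)y}y$ is the determinant of the compression of $G_b$ to $y^\perp$. We apply \eqref{eq:CB} with $m=2k$ and $r=k-1,k$, and obtain
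$$\E_\pi\ip{G_b^{-1}y}y\ls\frac{\int\ip{\adj(G_b)y}y\,d\nu^{\otimes2k}}{\int\det G_b\,d\nu^{\otimes2k}}=\frac k{k+1}.$$
Next, let $G'=\sum_{j\gr2}b_j\otimes b_j$. Then $\det G_b=\det G'+\ip{\adj(G')b_1}{b_1}$. By \eqref{eq:CB}, the integral of this expression over $b_2,\ldots,b_{2k}$ does not depend on the unit vector $b_1$. Hence $b_1$, and by symmetry every $b_j$, has law $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:net}$]
For $b$ as in Lemma~\ref{lem:frame} and $u,y\in\R^k$, define vectors in $\R^{2k}$ by
$$s_b(u)=\big(\ip u{b_j}\big)_j,\qquad a_b(y)=\big(\ip{G_b^{-1}y}{b_j}\big)_j.$$
Then $\ip uy=\ip{s_b(u)}{a_b(y)}$ and $|a_b(y)|^2=\ip{G_b^{-1}y}y$. By Markov's inequality,
\begin{equation}\label{eq:good}
\pi\big(\{b:|a_b(y)|\ls2\}\big)\gr\tfrac34\qquad\text{for every }y\in B_2^k.
\end{equation}
Let $\mathcal T$ be the set of the numbers $k2^{-j}$, $j\gr0$, that are at least $1/N$. It has at most $1+2\log_2N\ls N^2$ elements. For $t\in\mathcal T$ put $\sigma_t=t/\sqrt{32\ln N}$.

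\smallskip
\emph{Step 1: the event.} For $t\in\mathcal T$ and a pair $(b,\zeta)$ with $\zeta\in\R^{2k}$, consider the set
$$H_t(b,\zeta)=\{y\in\R^k:|a_b(y)|\ls2,\ \ip\zeta{a_b(y)}>t/2\}.$$
Let $q_t(b,\zeta)=\P(W\in H_t(b,\zeta))$, and let $r_t(b,\zeta)$ be the number of $i\ls N$ with $W_i\in H_t(b,\zeta)$. For a fixed pair,
$$\E e^{-r_t}=\big(1-(1-e^{-1})q_t\big)^N\ls e^{-Nq_t/2}.$$
Define a probability measure on pairs by
$$P_t=\pi\otimes\gamma_t^{\otimes2k},\qquad\gamma_t=\Big(1-\frac1N\Big)\mathcal N(0,\sigma_t^2)+\frac1N\,\mathcal N(0,N^2).$$
By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-e^{-\rho}$ we have
\begin{equation}\label{eq:event}
\int e^{Nq_t/2-r_t}\,dP_t\ls N^2e^\rho\qquad\text{for all }t\in\mathcal T.
\end{equation}
From now on assume \eqref{eq:event}, and let $u\ne0$ satisfy $\max_i\ip u{W_i}\ls0$. We normalize $\|u\|_\nu=1$, so that $|u|\ls k$ by \eqref{eq:norm}.

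\smallskip
\emph{Step 2: a noisy description of $u$.} Let $Q_t$ be the law of $(b,s_b(u)+\sigma_tg)$, where $b$ has law $\pi$ and $g$ is an independent standard Gaussian vector in $\R^{2k}$. Under $Q_t$,
$$\ip\zeta{a_b(y)}=\ip uy+\sigma_t\ip g{a_b(y)}.$$
If $\ip uy\ls0$, then $y\in H_t(b,\zeta)$ with $Q_t$-probability at most $\exp(-t^2/(32\sigma_t^2))=1/N$. If $y\in B_2^k$ and $\ip uy\gr t$, then this probability is at least $\frac34\cdot\frac12$, by \eqref{eq:good}. Therefore
$$\int r_t\,dQ_t\ls1,\qquad\int q_t\,dQ_t\gr\frac38\,\P_W(\ip uW\gr t).$$
Together with \eqref{eq:DV} and \eqref{eq:event}, this gives
\begin{equation}\label{eq:level}
\frac{3N}{16}\,\P_W(\ip uW\gr t)\ls D(Q_t\|P_t)+1+2\ln N+\rho .
\end{equation}

\emph{Step 3: the cost of the description.} Let $|s|\ls k$. We bound $\gamma_t$ from below by each of its two summands and use \eqref{eq:gauss}. The first summand gives
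$$D(\mathcal N(s,\sigma_t^2)\|\gamma_t)\ls16\,\frac{s^2}{t^2}\ln N+\frac2N.$$
For the second, note that $|s|,\sigma_t\ls N$ and $N/\sigma_t\ls N^2\sqrt{32\ln N}\ls N^4$. It gives the bound $5\ln N+\frac12$. Hence
$$D(\mathcal N(s,\sigma_t^2)\|\gamma_t)\ls16\ln N\cdot\min\Big\{\frac{s^2}{t^2},1\Big\}+\frac2N.$$
Each $b_j$ has law $\nu$, so the chain rule yields
\begin{equation}\label{eq:cost}
D(Q_t\|P_t)\ls32k\ln N\int\min\Big\{\frac{\ip u\theta^2}{t^2},1\Big\}\,d\nu(\theta)+4.
\end{equation}

\emph{Step 4: summing the levels.} Summing geometric series, we get
$$\sum_{t\in\mathcal T}t\ls2k,\qquad\sum_{t\in\mathcal T}t\min\Big\{\frac{s^2}{t^2},1\Big\}\ls4|s|\quad(s\in\R),\qquad
s_+\ls\frac2N+\sum_{t\in\mathcal T}t\,\mathbf 1_{\{s\gr t\}}\quad(s\ls k).$$
We apply the last inequality to $s=\ip uW$ and use \eqref{eq:level} and \eqref{eq:cost}. Since $\|u\|_\nu=1$ and $\ln N\gr1$,
$$\E_W\ip uW_+\ls\frac2N+\frac{16}{3N}\Big(128k\ln N+2k(5+2\ln N+\rho)\Big)\ls800\,\frac{k(\ln N+\rho)}N.$$
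This completes the proof.
\end{proof}

\section{Construction of the interior body}

Fix $\mu$ and $\eps\in(0,1)$. We write $d=n+1$ and $\hat x=(x,1)\in\R^d$ for $x\in\R^n$. Let $\chi(r)=\min\{1,(r-1)_+\}$. The next lemma finds a Euclidean structure in which the outermost part of the lifted measure is radially isotropic.

\begin{lemma}\label{lem:position}
There are a subspace $E\subseteq\R^d$ of dimension $k\gr1$ and an invertible linear map $R:E\to E$ such that the set $\Omega=\{x:\hat x\in E\}$ satisfies $\mu(\R^n\setminus\Omega)\ls\eps(d-k)/d$, and
\begin{equation}\label{eq:position}
\int_\Omega\chi(|R\hat x|)\,\frac{R\hat x\otimes R\hat x}{|R\hat x|^2}\,d\mu(x)=\frac\eps d\,I_E .
\end{equation}
\end{lemma}

\begin{proof}
Choose $E$ of least dimension among the subspaces with $\mu(\{x:\hat x\notin E\})\ls\eps(d-\dim E)/d$. The whole space satisfies this inequality and $\{0\}$ does not, so $k=\dim E\gr1$. By minimality, every proper subspace $E'$ of $E$ satisfies
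\begin{equation}\label{eq:subspace}
\mu(\{x:\hat x\in E\setminus E'\})>\frac\eps d\,(k-\dim E').
\end{equation}
Put $\psi(r)=\int_0^r\chi(s)\frac{ds}s$. Then $\psi(r)\gr(\ln(r/2))_+$ and $|\psi(r)-\psi(r')|\ls|\ln(r/r')|$. Hence
$$\Phi(R)=\int_\Omega\big(\psi(|R\hat x|)-\psi(|\hat x|)\big)\,d\mu(x)-\frac\eps d\ln|\det R|$$
is finite and continuous on $GL(E)$. We claim that it attains its minimum. By polar decomposition it is enough to consider positive definite $R$.

Let $(R_j)$ be a sequence of such maps that leaves every compact subset of $GL(E)$. Write the eigenvalues of $R_j$ as $e^{a_{1j}}\gr\cdots\gr e^{a_{kj}}$, so that $t_j=\max_i|a_{ij}|\to\infty$. Passing to a subsequence, we may assume that $a_{ij}/t_j\to a_i$, and that corresponding orthonormal eigenvectors converge to a basis $e_1,\ldots,e_k$ of $E$. Note that $\max_i|a_i|=1$.

For $x\in\Omega$, let $i(x)$ be the least $i$ with $\ip{\hat x}{e_i}\ne0$. The quotient $(\psi(|R_j\hat x|)-\psi(|\hat x|))/t_j$ lies in $[-1,1]$, and its lower limit is at least $(a_{i(x)})_+$. With $E_s=\mathrm{span}\{e_i:a_i\ls s\}$, Fatou's lemma gives
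$$\liminf_{j\to\infty}\frac{\Phi(R_j)}{t_j}\gr\int_0^\infty\mu(\{x:\hat x\in E\setminus E_s\})\,ds-\frac\eps d\sum_ia_i .$$
By \eqref{eq:subspace}, the integral is at least $\frac\eps d\sum_i(a_i)_+$, with strict inequality if $a_1>0$. If $a_1\ls0$, then $\sum_ia_i\ls-1$. In both cases the right-hand side is positive, so $\Phi(R_j)\to\infty$ along the subsequence. This proves the claim.

Let $R$ be a minimizer and let $B$ be a linear map on $E$. Differentiating $\Phi((I+sB)R)$ at $s=0$, which is justified by dominated convergence, we get
$$\int_\Omega\chi(|R\hat x|)\frac{\ip{BR\hat x}{R\hat x}}{|R\hat x|^2}\,d\mu(x)=\frac\eps d\,\mathrm{tr}\,B.$$
Since $B$ is arbitrary, \eqref{eq:position} follows.
\end{proof}

For $x\in\Omega$ define
$$\lambda(x)=\frac1{\max\{1,|R\hat x|\}},\qquad w(x)=\lambda(x)R\hat x,\qquad\kappa(x)=\chi(|R\hat x|),$$
and let all three functions vanish outside $\Omega$. Then $0\ls\lambda,\kappa\ls1$ and $|w|\ls1$, with $|w|=1$ wherever $\kappa>0$. By \eqref{eq:position},
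\begin{equation}\label{eq:iso}
\int\kappa\;w\otimes w\,d\mu=\frac\eps d\,I_E,\qquad\int\kappa\,d\mu=\frac{\eps k}d .
\end{equation}
An affine function $\ell$ on $\R^n$ is a linear function of $\hat x$. Hence there is $u_\ell\in E$ such that
\begin{equation}\label{eq:u}
\lambda(x)\ell(x)=\ip{u_\ell}{w(x)}\qquad\text{for all }x\in\R^n .
\end{equation}

Let $A=\{x\in\Omega:|R\hat x|\ls2\}$. This is a possibly degenerate ellipsoid, and $\lambda\gr\frac12$ on it. Since $\kappa=1$ on $\Omega\setminus A$, we have
$$\mu(\R^n\setminus A)\ls\frac{\eps(d-k)}d+\frac{\eps k}d=\eps .$$
The measure $\kappa\lambda\,d\mu$ has total mass $m_0\in(0,\eps]$. It has a barycenter $z$, because $\lambda(x)|x|$ is bounded. We set $L=L_\eps(z,A)$.

\begin{lemma}\label{lem:criterion}
If an affine function $\ell$ satisfies $4\int\lambda\ell_+\,d\mu\ls\int\kappa\lambda|\ell|\,d\mu$, then $\ell\ls0$ on $L$.
\end{lemma}

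\begin{proof}
Let $J=\int\lambda\ell_+\,d\mu$. Since $|\ell|=2\ell_+-\ell$, the hypothesis gives $4J\ls2J-m_0\ell(z)$. Therefore $\ell(z)\ls0$ and
$$\int_A\ell_+\,d\mu\ls2J\ls-m_0\ell(z)\ls-\eps\ell(z).$$
Now apply Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:main}$]
Part (ii) is Proposition~\ref{prop:growth}, and the second inclusion in (iii) is Lemma~\ref{lem:basic}(c).

For (i), put $\rho=\frac{\eps N}{3200d}-\ln N$. Since $d\ls2n$, it suffices to prove that $\P(K_N\supseteq L)\gr1-e^{-\rho}$. We may assume that $\rho>0$. As $N\gr2$, this forces $N\gr\max\{k,3\}$.

Let $\nu$ be the image under $w$ of the probability measure $\frac d{\eps k}\kappa\,d\mu$. By \eqref{eq:iso}, Theorem~\ref{th:net} applies in $E$ to $\nu$ and $W_i=w(X_i)$. Suppose that its conclusion holds, and let $\ell$ be an affine function with $\ell\ls0$ on $K_N$. By \eqref{eq:u} we have $\ip{u_\ell}{W_i}\ls0$ for all $i$, and so
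$$\int\lambda\ell_+\,d\mu\ls800\,\frac{k(\ln N+\rho)}N\cdot\frac d{\eps k}\int\kappa\lambda|\ell|\,d\mu=\frac14\int\kappa\lambda|\ell|\,d\mu .$$
By Lemma~\ref{lem:criterion}, $\ell\ls0$ on $L$. Since this holds for every such $\ell$, we have $L\subseteq K_N$.

It remains to prove the first inclusion in (iii). Suppose that some $x\in L$ has $\varphi_\mu(x)<\frac\eps{4d}$. Enlarging a half-space slightly, we find an affine function $\ell$ with $\ell(x)>0$ and $\mu(\{\ell>0\})<\frac\eps{4d}$. By \eqref{eq:u} and \eqref{eq:norm},
$$4\int\lambda\ell_+\,d\mu\ls\frac\eps d\,|u_\ell|\ls\frac{\eps k}d\,\|u_\ell\|_\nu=\int\kappa\lambda|\ell|\,d\mu .$$
Lemma~\ref{lem:criterion} now gives $\ell(x)\ls0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:shape}$]
Take the body $L$ of Theorem~\ref{th:main} with $\eps=\delta n/(4M)$. Discarding the points outside $A$, we obtain (ii) from Lemma~\ref{lem:tail}. The inclusion $K_N\supseteq L$ fails with probability at most $N\exp(-2c\delta N/M)$, where $c=1/51200$. If $C$ is large enough, the hypothesis of (i) implies $\ln N\ls c\delta N/M$, and (i) follows.
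\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:outer}$]
Take the body $L$ of Theorem~\ref{th:main} with $\eps=\delta^2/M$, so that $L\subseteq T_p(\mu)$. With probability at least $1-\delta^2$ all of $X_1,\ldots,X_M$ lie in $A$, and then $K_M\subseteq L_M$. Moreover,
$$\E\vol_n(L_M\setminus L)\ls(e^{\delta^2}-1)\vol_n(L)\ls2\delta^2\vol_n(L).$$
Hence $\vol_n(L_M\setminus L)\ls\delta\vol_n(L)$ with probability at least $1-2\delta$. On the intersection of the two events the assertion holds.
\end{proof}

\section{The trimmed volume}

For a non-empty compact convex set $K$ and $x\in\R^n$, define $\xi(K,x)\in[0,1]$ by
$$\xi(K,x)=1-\frac{\vol_n(K)}{\vol_n(\conv(K\cup\{x\}))}\ \text{ if }\vol_n(K)>0,\qquad\xi(K,x)=\mathbf 1_{\{x\notin\aff K\}}\ \text{ otherwise}.$$
We first show that a set of small volume is enlarged at a definite rate by a random point.

\begin{lemma}\label{lem:rate}
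Let $\eps\in(0,1)$ and $\delta\in(0,1]$. If $(1+\delta)\vol_n(K)^{1/n}<v_\mu(\eps)$, then $\int\xi(K,x)\,d\mu(x)\gr\delta\eps/2$.
\end{lemma}

\begin{proof}
Suppose that the integral is less than $\delta\eps/2$. If $\vol_n(K)=0$, then a bounded subset of $\aff K$ has measure at least $1-\eps$. This gives $v_\mu(\eps)=0$, contrary to the hypothesis.

So let $\vol_n(K)>0$, and put
$$\Delta(x)=\frac{\vol_n(\conv(K\cup\{x\}))}{\vol_n(K)}-1,\qquad A=\{x:\Delta(x)\ls1\}.$$
The set $A$ is compact, and $\xi(K,\cdot)=\Delta/(1+\Delta)\gr\frac12\min\{\Delta,1\}$. Hence $\mu(A)\gr1-\eps$ and $\int_A\Delta\,d\mu\ls\delta\eps$. Choose $z\in K$ and let $L=L_\eps(z,A)$. By Lemma~\ref{lem:basic}(b),
$$h_L(u)\ls h_K(u)+\frac1\eps\int_A\big(\ip xu-h_K(u)\big)_+\,d\mu(x).$$
Integrating against $\frac1nS_K$ and using \eqref{eq:vol} and \eqref{eq:add}, we get
$$\frac1n\int h_L\,dS_K\ls\Big(1+\frac1\eps\int_A\Delta\,d\mu\Big)\vol_n(K)\ls(1+\delta)\vol_n(K).$$
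By \eqref{eq:mink}, $v_\mu(\eps)\ls\vol_n(L)^{1/n}\ls(1+\delta)\vol_n(K)^{1/n}$. This is again a contradiction.
\end{proof}

Exchangeability prevents a random polytope from growing at this rate for long.

\begin{proposition}\label{prop:small}
Let $\eps\in(0,1)$ and $\delta\in(0,1]$, and let $\mathcal B_i$ be the event $(1+\delta)\vol_n(K_i)^{1/n}<v_\mu(\eps)$. For every $m\gr1$,
$$\P(\mathcal B_{2m})\ls\exp\big(0.6(n+1)-0.15\,\delta\eps m\big).$$
\end{proposition}

\begin{proof}
Put $\xi_i=\xi(K_{i-1},X_i)$ and $\Xi=\xi_{m+1}+\cdots+\xi_{2m}$. On $\mathcal B_{i-1}$, Lemma~\ref{lem:rate} gives
$$\E[e^{-\xi_i}\mid X_1,\ldots,X_{i-1}]\ls1-(1-e^{-1})\delta\eps/2\ls e^{-0.3\delta\eps}.$$
The events $\mathcal B_i$ decrease with $i$, so iteration yields
\begin{equation}\label{eq:forward}
\E\big[e^{-\Xi}\mathbf 1_{\mathcal B_{2m}}\big]\ls e^{-0.3\delta\eps m}.
\end{equation}

For $i\gr2$ and $j\ls i$, let $K_i^j$ be the convex hull of $X_1,\ldots,X_i$ with $X_j$ omitted. We claim that
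\begin{equation}\label{eq:cara}
\sum_{j=1}^i\xi(K_i^j,X_j)\ls n+1.
\end{equation}
If $\vol_n(K_i)>0$, the $j$-th term equals $\vol_n(K_i\setminus K_i^j)/\vol_n(K_i)$. By Carath\'eodory's theorem, each point of $K_i$ lies outside $K_i^j$ for at most $n+1$ values of $j$, which gives \eqref{eq:cara}. If $\vol_n(K_i)=0$, fix an affine basis of $\aff K_i$ among the points. Only its members contribute to the sum, so \eqref{eq:cara} holds in this case too.

Let $\mathcal G_i$ be the $\sigma$-field generated by the multiset $\{X_1,\ldots,X_i\}$ and by $X_{i+1},X_{i+2},\ldots$. By exchangeability and \eqref{eq:cara}, $\E[\xi_i\mid\mathcal G_i]\ls(n+1)/i$. Hence $\E[e^{\xi_i}\mid\mathcal G_i]\ls1+(e-1)(n+1)/i$. The variables $\xi_{i+1},\xi_{i+2},\ldots$ are $\mathcal G_i$-measurable. Conditioning successively on $\mathcal G_{m+1},\ldots,\mathcal G_{2m}$, we obtain
\begin{equation}\label{eq:backward}
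\E e^\Xi\ls\exp\big((e-1)(n+1)\ln2\big)\ls e^{1.2(n+1)}.
\end{equation}
By the Cauchy--Schwarz inequality, $\P(\mathcal B_{2m})^2$ is at most the product of the left-hand sides of \eqref{eq:forward} and \eqref{eq:backward}.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:trimmed}$]
Let $\eps=\delta n/(4N)$. By Lemma~\ref{lem:tail}, every $\eps$-barycentric body $L$ satisfies
$$\P\big(\mathcal V_N>(1+\delta)\vol_n(L)^{1/n}\big)\ls2e^{-\delta n/3}.$$
Letting $\vol_n(L)^{1/n}$ decrease to $v_\mu(\eps)$, we get the upper bound.

For the lower bound, let $\eps=200n/(\delta N)$ and $m=\lfloor N/4\rfloor\gr N/5$. Let $J$ be a uniformly random subset of $\{1,\ldots,N\}$ of size $2m$, independent of the sample. It avoids any given set of at most $n$ indices with probability at least
$$\prod_{j=0}^{n-1}\Big(1-\frac{2m}{N-j}\Big)\gr3^{-n}.$$
If $J$ avoids the indices discarded in the definition of $\mathcal V_N$, then $\vol_n(\conv\{X_i:i\in J\})^{1/n}\ls\mathcal V_N$. This convex hull has the same law as $K_{2m}$. By Proposition~\ref{prop:small},
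$$\P\big((1+\delta)\mathcal V_N<v_\mu(\eps)\big)\ls3^n\,\P(\mathcal B_{2m})\ls3^ne^{1.2n-6n}\ls e^{-n},$$
as claimed.
\end{proof}

We end this section with the examples announced in the introduction. Call a Borel set \emph{$N$-interior} if it is contained in $K_N$ with probability at least $\frac12$.

\begin{proposition}\label{prop:sharp}
Let $n\gr8$, $M\gr1600n$ and $\eta>0$.
\begin{enumerate}
\item[{\rm (a)}] There are a probability measure $\mu$ on $\R^n$ and $v>0$ such that $\P(\mathcal V_M\gr v)\gr1-e^{-n}$, while every $N$-interior set with $N\ls M\ln n/1600$, and every $T_p(\mu)$ with $e^{-p}>400/M$, has volume at most $(\eta v)^n$.
\item[{\rm (b)}] There are a probability measure $\mu$ on $\R^n$ and $v>0$ such that $\P(\vol_n(K_M)^{1/n}\gr v)\gr\frac13$, while every $N$-interior set with $N\ls nM/4$ has volume at most $(\eta v)^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
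(a) Put $\eps=200n/M\ls\frac18$ and let $r\in(0,1)$. Let $\mu$ give mass $2\eps/n$ to each standard basis vector $e_j$, and spread the remaining mass uniformly over $[-r,r]^n$. Below, $c_n,c_n'\in(0,1)$ depend only on $n$.

For a suitable $c_n$, all points of $c_nrB_2^n$ have depth at least $\frac13$ with respect to the uniform measure on the cube. Their $\mu$-depth is then at least $\frac14\gr2\eps$. Let $L=L_\eps(z,A)$ be any barycentric body. By Lemma~\ref{lem:basic}(c), $L\supseteq z+\frac12(c_nrB_2^n-z)$. The set $A$ contains at least $n/2$ of the vectors $e_j$, and for these $z+\frac2{n+2}(e_j-z)\in L$ by \eqref{eq:L}. Thus $L$ contains a homothetic copy, with ratio $\frac2{n+2}$, of the simplex whose vertices are $0$, the vectors $e_j\in A$, and $c_nre_j$ for $e_j\notin A$. Consequently $v_\mu(\eps)\gr c_n'r^{1/2}$. By Theorem~\ref{th:trimmed} with $\delta=1$, we may take $v=\frac12c_n'r^{1/2}$.

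Now let $L'$ be $N$-interior, where $N\ls M\ln n/1600=\frac n{8\eps}\ln n$. Clearly $L'\subseteq[-1,1]^n$. Let $J$ be the set of $j$ for which $L'\not\subseteq\{|x_j|\ls r\}$. If $L'\subseteq K_N$, then every $e_j$ with $j\in J$ has been sampled. Occupancy numbers are negatively associated \cite{DR}, and $(1-2\eps/n)^N\gr e^{-4\eps N/n}\gr n^{-1/2}$. Therefore
$$\tfrac12\ls\big(1-(1-2\eps/n)^N\big)^{|J|}\ls e^{-|J|/\sqrt n}.$$
So $|J|\ls\sqrt n\ln2\ls n/4$, and $\vol_n(L')^{1/n}\ls2r^{3/4}$. Finally, if $e^{-p}>400/M=2\eps/n$, coordinate half-spaces show that $T_p(\mu)\subseteq[-r,r]^n$. It remains to take $r$ small.

(b) Let $\mu$ be uniform on $B_2^n$ with weight $1-1/M$, and uniform on $rS^{n-1}$ with weight $1/M$, where $r$ is large. With probability at least $1/e$, exactly one of $X_1,\ldots,X_M$ lies on the large sphere. Conditionally on this, $\vol_n(K_M)$ tends to infinity in probability as $r\to\infty$. So $v$ can be taken arbitrarily large.

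If $N\ls nM/4$, then with probability at least $\frac34$ fewer than $n$ of the points $X_1,\ldots,X_N$ lie on the large sphere. In that case, choose a unit vector $\theta$ uniformly among those orthogonal to these points. Then $K_N\subseteq\{x:|\ip x\theta|\ls1\}$, and $\theta$ is uniform on $S^{n-1}$ by rotation invariance. It follows that $\P(x\in K_N)<\frac12$ whenever $|x|$ exceeds a constant depending only on $n$. Hence the volume of $N$-interior sets is bounded independently of $r$.
\end{proof}

\section{Regular measures and measures with bounded density}

\begin{proof}[Proof of Theorem~$\ref{th:appl}${\rm (i)}]
For the upper bound, take $\eps=n/N=e^{-p}$ and $L=L_\eps(0,\R^n)$. If $0\ls f\ls1$ and $s=\int f\,d\mu$, H\"older's inequality gives
$$\int\ip xuf(x)\,d\mu(x)\ls s^{1-1/p}\,h_{Z_p^+(\mu)}(u)\ls\eps^{-1/p}(\eps+s)\,h_{Z_p^+(\mu)}(u).$$
Thus $L\subseteq eZ_p^+(\mu)$. By Proposition~\ref{prop:growth}, $\E\vol_n(K_N)\ls e^{2n}\vol_n(Z_p^+(\mu))$. Markov's inequality shows that the upper bound fails with probability at most $e^{-n}$.

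For the lower bound, take $\eps=200n/N$ and define $q$ by $\frac14(2\alpha)^{-2q}=2\eps$. If $C(\alpha)$ is large enough, then $q\gr\max\{1,p/(4\ln(2\alpha))\}$. Write $h$ for the support function of $Z_q^+(\mu)$. As in \cite[Section~4]{PT}, the Paley--Zygmund inequality for $\ip\cdot u_+^q$ gives
$$\mu\big(\{x:\ip xu\gr\tfrac12h(u)\}\big)\gr\tfrac14(2\alpha)^{-2q}=2\eps .$$
This also holds when $h(u)=0$, since $\mu$ is centered and then $\ip\cdot u=0$ almost everywhere.

Let $L=L_\eps(z,A)$ be any barycentric body. Lemma~\ref{lem:basic}(a), applied to $\ell=\ip\cdot u-h_L(u)$, yields
$$\eps\big(\ip zu-h_L(u)\big)+\eps\big(\tfrac12h(u)-h_L(u)\big)\ls0.$$
This says that $2L\supseteq z+\frac12Z_q^+(\mu)$, so $v_\mu(\eps)\gr\frac14\vol_n(Z_q^+(\mu))^{1/n}$. By Theorem~\ref{th:trimmed} with $\delta=1$, with probability at least $1-e^{-n}$,
$$\vol_n(K_N)^{1/n}\gr\mathcal V_N\gr\tfrac18\vol_n(Z_q^+(\mu))^{1/n}.$$
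Finally, $p\ls4q\ln(2\alpha)$. Iterating the regularity condition, we get $Z_p^+(\mu)\subseteq C'(\alpha)Z_q^+(\mu)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:appl}${\rm (ii)}]
Let $e_m$ be the expected volume of the convex hull of $m$ independent uniform points in the Euclidean ball of volume $1$. We use two known results. Paouris and Pivovarov \cite{PP} proved that the convex hull of $m$ independent points with densities bounded by $D$ has expected volume at least $e_m/D$. Moreover, \cite[Proposition~5.5]{PT}, applied to the ball with $\beta=\frac12$, gives
$$e_m^{1/n}\gr c\sqrt{\ln(m/n)/n}\qquad\text{for }Cn\ls m\ls e^n.$$

Take $\eps_0=\min\{\frac12,\frac1C\}$ and $m=\lceil n/\eps\rceil$, so that $Cn\ls m\ls ne^{n/2}+1\ls e^n$. Let $L=L_\eps(z,A)$ be any barycentric body. With probability at least $\frac12$, at least $m$ of the points $X_1,\ldots,X_{2m}$ lie in $A$. Given their indices, these points are independent, with density at most $2\|f_\mu\|_\infty$. By Proposition~\ref{prop:growth},
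$$\frac{e_m}{4\|f_\mu\|_\infty}\ls\E\vol_n(L_{2m})\ls(1+\eps)^{2m}\vol_n(L)\ls e^{4n}\vol_n(L).$$
Taking $n$-th roots proves the bound for $v_\mu(\eps)$. The last assertion follows from Theorem~\ref{th:main}(iii).
\end{proof}

\medskip
\noindent{\bf Keywords:} Random polytopes, half-space depth, $\eps$-nets, radial isotropic position, trimmed volume.

\smallskip
\noindent{\bf 2020 MSC:} Primary 60D05; Secondary 52A22, 52A23, 52A39.

\end{document}
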